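# Invisible Solutions and the Limits of Exact Observability for Semilinear Wave Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fridman and Terushkin gave Linear Matrix Inequalities (LMIs) under which the initial state of a semilinear wave equation on the n-D unit hypercube can be recovered from the velocity on the Neumann faces. The nonlinearity may depend on space and time, and enters the LMIs only through its Lipschitz constant $g_1$. A stationary solution shows that no condition of this kind can allow $g_1=\pi^2n/4$. We show that in high dimension observability is lost much earlier. For every large $n$ we construct a smooth, real, time-periodic potential of size $O(n^{3/4})$ and a nonzero solution whose output vanishes for all time. Conversely, the observability inequality holds on a long enough interval if $g_1\le n^{3/4}/3$, so the exponent is sharp. For $n\le3$ the threshold is exactly $\pi^2n/4$.

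## 1. Introduction

The initial state of a wave equation can be reconstructed by running observers alternately forward and backward in time [11]. For Lipschitz nonlinearities, LMI conditions for the convergence of this procedure were found by Fridman [5] in one dimension and by Fridman and Terushkin [6] on a hypercube. These conditions require $g_1<\pi/2$ in every dimension (Remark 1). The evident obstruction is much further away. A velocity sensor does not see stationary solutions, and one appears when $g_1$ reaches the first eigenvalue $\pi^2n/4$.

This paper asks how large $g_1$ can be if any method of recovery is allowed. The main result, Theorem 1, is an invisible solution for a real scalar potential of size $O(n^{3/4})$, for all large $n$. Such a potential is far below the first eigenvalue. The solution oscillates with frequency of order $\sqrt n$ deep inside the cube. The frequency drops to zero across about $n^{1/4}$ nested layers, and outside them the solution is stationary.

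A second objective is to check that the example has the right size. Theorem 2 proves observability on a long enough interval for $g_1\le n^{3/4}/3$, and for $g_1<\pi^2n/4$ if $n\le3$.

Switching modes from layer to layer is the idea of Meshkov's counterexample to the Landis conjecture [10], and our exponent reflects his scaling: $n^{3/4}=(\sqrt n)^{3/2}$. His example was used in [1] to show the optimality of observability constants for systems. Real elliptic versions are due to Filonov and Krymskii [3], who solve the equation exactly near the nodal set, and to Frank and Ivanisvili [4].

The closest results are those of Filippas, Laurent and Léautaud [2] and of Liao, Lü, Zhang and Zheng [8]. They join time-periodic waves to a stationary background and obtain solutions that vanish on interior observation sets, with complex and real potentials respectively. Their theorems do not bound the potential in terms of the dimension. Here that bound is the whole problem, since a potential of size $\pi^2n/4$ gives an invisible solution at once. We use the gauge correction of [8, Lemma 3.4], extended to nodal sets with characteristic points.

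*Notation:* $\Box=\partial_t^2-\Delta$, $e^{s\Delta}$ is the heat semigroup on the whole space, and $\mathbb E$ is expectation. We fix a smooth nondecreasing function $\beta$ that equals $0$ near $(-\infty,0]$, equals $1$ near $[1,\infty)$, and satisfies $\beta(\lambda)=\lambda$ near $1/2$.

## 2. Observability threshold and stationary part of the solution

### 2.1 System under study

Let $\Omega=[0,1]^n$. Let $\Gamma_D$ be the union of the faces $x_p=0$, and $\Gamma_N$ the union of the faces $x_p=1$. The system of [6] is

$$z_{tt}=\Delta z+f(z,x,t),\qquad z|_{\Gamma_D}=0,\qquad \partial_\nu z|_{\Gamma_N}=0,\qquad y=z_t|_{\Gamma_N},\tag{2.1}$$

where $f$ is real, of class $C^1$, and $|f_z|\le g_1$. Solutions have finite energy, and $y$ is the distributional time derivative of the trace.

**Definition 1.** The number $g_1$ is *admissible* if there are $T,C>0$ such that, for every such $f$ and every $t_0$, the difference $e=z-\bar z$ of any two solutions satisfies

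$$\int_\Omega\big(|\nabla e|^2+e_t^2\big)(x,t_0)\,dx\le C\int_{t_0}^{t_0+T}\!\!\int_{\Gamma_N}|y-\bar y|^2\,d\Gamma\,dt .\tag{2.2}$$

The right side is $+\infty$ if $y-\bar y\notin L^2$. The supremum of the admissible numbers is denoted by $g^*(n)$.

Exact observability in the sense of [6] includes inequality (2.2). The function $\prod_p\sin(\pi x_p/2)$ solves (2.1) with $f=\pi^2nz/4$ and $y=0$. Hence

$$g^*(n)\le\pi^2n/4.\tag{2.3}$$

**Remark 1.** In the notation of [6, Theorem 1], $\Psi_1\le0$ gives $\chi\le1/(2\sqrt n)$. The first diagonal entry of $\Psi_2\le0$ gives $\lambda_1<\pi^2n\chi/4$, and its lower $2\times2$ minor gives $g_1^2/4\le\chi\lambda_1$. So those LMIs force $g_1<\pi/2$.

### 2.2 Envelope function and useful inequalities

The construction uses large absolute constants $L,M$, fixed in Lemmas 1 and 3, and a small absolute constant $\varepsilon\le1/200$, fixed in Section 3. The dimension $n$ is large in terms of these. The constants $C,c>0$ do not depend on $n$ or $\varepsilon$, while $C_\varepsilon$ may depend on $\varepsilon$.

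For $x\in\mathbb R$ put

$$D(x)=\sqrt{(x-L)^2+n^{-1/6}},\qquad w(x)=n^{1/6}(D+x-L)=\frac1{D+L-x}.$$

Define an even function $\psi$ by

$$\psi(x)=x^2/4+\chi(x),\qquad \chi''(x)=w(x)^3+w(-x)^3,\qquad\chi(0)=\chi'(0)=0 .$$

Let $(r,\theta)$ be polar coordinates in the $(x_1,x_2)$-plane, and let $\tau=\sqrt n/\varepsilon$. The envelope of our solution is

$$W=e^{-\Psi},\qquad \Psi=\psi_0(r)+\sum_{p=3}^n\psi(x_p),\qquad\psi_0(r)=\frac\tau2(r^2-1)^2 .$$

Set $E=-\Delta W/W=\Delta\Psi-|\nabla\Psi|^2$ and $\mathcal L=\Delta-2\nabla\Psi\cdot\nabla$. Then

$$\Box(WZ)=W(\partial_t^2-\mathcal L+E)Z.\tag{2.4}$$

For $s>0$ write $\alpha=s/(1+s)$ and $\ell(s)=\log(1+s)-\alpha$. Note that $\ell\ge\alpha^2/2$.

**Lemma 1.** *If $L$ is large enough, then $\chi''\le(1+\psi'^2)/10$ on $\mathbb R$, and for all $s>0$*

$$\log\big(e^{\psi}\,e^{s\Delta}e^{-\psi}\big)\le\alpha(\psi'^2-\psi'')-\frac{\ell}2+\frac{\alpha^2}{60}(1+\psi'^2).\tag{2.5}$$

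*At the points of the plane with $|r-1|\le\varepsilon$,*

$$\log\big(e^{\psi_0}\,e^{s\Delta}e^{-\psi_0}\big)\le\log2+\alpha\,\psi_0'^2.\tag{2.6}$$

*Proof.* In this proof $C$ is independent of $L$. By symmetry let $x\ge0$, and put $a=\psi'(x)$.

The function $w$ is positive and convex, with $w'=w/D$ and $w\ge1/(2D)$. Hence $\chi''$ is convex. Moreover $2w^3\le(Dw^3)'\le4w^3$ and $D(0)w(0)^3\le1$. Therefore

$$w^3\le\chi''\le2w^3,\qquad0\le\chi'''\le3w^3/D,\qquad\chi'\le Dw^3\le1+4a.\tag{2.7}$$

If $x\le L/2$, then $w\le1/L$ and $D\ge L/2$. If $x\ge L/2$, then $a\ge L/4\ge1$ and $5a\ge Dw^3\ge1/(8D^2)$, so that $(aD)^2\ge L/160$. In the latter case (2.7) also gives $\chi''\le10a/D$ and $\chi'''\le3\chi''/D$.

Thus, given $\delta\in(0,1/10]$, for large $L$ we have $1/D\le1+a$, and at each point one of the following holds:

$$\text{(a)}\quad\chi''\le\delta,\ \ \chi'''\le\delta;\qquad\qquad\text{(b)}\quad\chi''\le\delta a^2,\ \ \chi'''\le\delta a\chi''.$$

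This proves the first assertion.

Let $R(u)=\chi(x+u)-\chi(x)-\chi'(x)u\ge0$. Completing the square in the heat kernel shows that the left side of (2.5) equals

$$-\tfrac12\log(1+s)+\alpha a^2+I,\qquad I=\log\mathbb E\,e^{-R(Y)},$$

where $Y$ is Gaussian with mean $-2\alpha a$ and variance $2\alpha$. It suffices to prove, for small $\delta$, that

$$I\le-\alpha\chi''+C\delta\alpha^2(1+a^2).\tag{2.8}$$

Suppose $\alpha a^2\le4$. By the convexity of $\chi''$ we have $R(u)\ge R_0(u):=\chi''u^2/2+\chi'''u^3/6$. Since also $R\ge0$, it follows that $e^{-R}\le1-R_0+R_0^2/2$. Taking Gaussian moments gives

$$I\le-\alpha\chi''-2\alpha^2a^2\chi''+C\alpha^2\big[a\chi'''+\chi''^2+\alpha\chi'''^2\big].$$

The bracket is at most $3\delta(1+a^2)$ in case (a), and at most $3\delta a^2\chi''$ in case (b). This yields (2.8).

Suppose $\alpha a^2>4$. In case (a), $I\le0\le-\alpha\chi''+\delta\alpha^2a^2$. In case (b), convexity gives $\chi''(x-u)\ge\chi''(x)/2$ for $0\le u\le2/a$. So $R'(-2/a)\le-b$, where $b=\chi''/a$, and $R(u)\ge-b(u+2/a)$ for all $u$. Hence

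$$I\le2b/a-2\alpha ab+\alpha b^2\le\alpha\chi''(\tfrac12-2+\delta)\le-\alpha\chi''.$$

This proves (2.5).

For (2.6), put $b_0=\tau(r^2-1)$ and $b=b_0/(1+\tau s)$. Since $|b_0|\le\tau/8$,

$$1+4bs\ge\frac{1+\tau s/2}{1+\tau s}\ge\frac12 .$$

For all $u\in\mathbb R^2$ we have $\psi_0(|u|)\ge b(|u|^2-1)-b^2/(2\tau)$. Computing the heat flow of $e^{-b|u|^2}$, we bound the left side of (2.6) by

$$\log2+\frac{(b-b_0)^2}{2\tau}+\frac{4sb^2r^2}{1+4bs}\le\log2+\frac{s\,\psi_0'^2}{1+\tau s}\Big[\frac{\tau s/2}{1+\tau s}+\frac1{1+\tau s/2}\Big].$$

Here we used $\psi_0'=2rb_0$. The bracket is at most $1$, and $\tau\ge1$. $\square$

Define

$$N=n^{3/4},\qquad\mathcal K=\{x\in\mathbb R^n:\ |r-1|\le1/2,\ E(x)\ge-n\}.$$

For $|r-1|\le1/2$ we have $\Delta\psi_0\le14\tau$, so Lemma 1 gives $E\le14\tau+0.6n-0.9|\nabla\Psi|^2$. Also $|\psi_0'|\ge1.5\tau|r-1|$ there, and $\psi'(L+1)\ge\int_0^1(2n^{1/6}u)^3du=2\sqrt n$. Therefore

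$$|E|\le n,\qquad|\nabla\Psi|^2\le2n,\qquad|r-1|\le\varepsilon,\qquad|x_p|\le L+1\ \ (p\ge3)\qquad\text{on }\mathcal K.\tag{2.9}$$

Let $\omega$ be the absolute constant defined in Section 3.1. It satisfies $\omega^2\ge17/4$. Put

$$\kappa(r)=\omega^2-4/r^2,\qquad H=E/\kappa,$$

so that $1/8\le\kappa\le C$ on $\mathcal K$.

Write $x_0=r$, and let $p$ range over $\{0,3,\dots,n\}$. Around a point $\bar x\in\mathcal K$ we use the coordinates

$$\xi_p=(x_p-\bar x_p)/\rho_p,\qquad\rho_p=N^{-1/2}+|\partial_p\Psi(\bar x)|/N\le3n^{-1/4}.$$

**Lemma 2.** *The functions $E$ and $H$ extend holomorphically to the polydisc $\max_p|\xi_p|<1$. On this polydisc*

$$|E-E(\bar x)|+|H-H(\bar x)|\le C_\varepsilon N,\tag{2.10}$$

$$\mathcal L=r^{-2}\partial_\theta^2+N\Lambda,\qquad\Lambda=\sum_p\big(c_p\partial_{\xi_p}^2+b_p\partial_{\xi_p}\big),\tag{2.11}$$

*where $0<c_p\le1$ are constants and the $b_p$ are holomorphic with $|b_p|\le C$.*

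*Proof.* Let $p\ge3$ and, by symmetry, $\bar x_p\ge0$. Let $a,D,w$ denote the values of $\psi',D,w$ at $\bar x_p$. By (2.7) and (2.9),

$$a/D\le Cn^{1/12}+w^3\le C\sqrt n.$$

Hence $\rho_p/D\le n^{-7/24}+Cn^{-1/4}\le Cn^{-1/4}$.

The branch points $L\pm in^{-1/12}$ lie at distance $D$ from $\bar x_p$. On the disc $|x-\bar x_p|<\rho_p$ we thus have $|D(x)|\ge D/2$, and the equation $w'=w/D$ gives $|w(x)|\le3w$. The same bounds hold for $D(-x)$ and $w(-x)$. By (2.7), on this disc

$$|\psi''|\le C(1+a)/D,\qquad|\psi'''|\le C(1+a)/D^2,\qquad|\psi'|\le C(1+a)\le CN\rho_p.$$

Since $1/D\le1+a$, the function $\psi'^2-\psi''$ varies there by at most $Cn^{-1/4}(1+a^2)$. By (2.9), these variations add up to at most $CN$.

In the radial disc, $|\psi_0'|\le2N\rho_0$, and $\psi_0'^2-\Delta\psi_0$ varies by at most $C\tau^2\rho_0\le C_\varepsilon N$. Also $\kappa$ varies by at most $Cn^{-1/4}$, while $|E(\bar x)|\le n$. This proves (2.10).

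Finally, $c_p=1/(N\rho_p^2)$ and $b_p=-2\partial_p\Psi/(N\rho_p)$, with the extra term $1/(rN\rho_0)$ when $p=0$. $\square$

With the constant $C_\varepsilon\ge1$ of (2.10), define

$$g=C_\varepsilon N/\varepsilon,\qquad\sigma=H/g.$$

Then $|\sigma-\sigma(\bar x)|\le\varepsilon$ on the polydisc. Sets such as $\{\sigma\ge1\}$ are always understood as subsets of $\mathcal K$. The set $\{\sigma\ge0\}$ is compact and lies in the interior of $\mathcal K$.

To keep constants independent of $n$, we measure differentials as multilinear forms with respect to the *maximum norm*. The Cauchy estimates on polydiscs, the product rule and the chain rule then have constants independent of $n$. If $\varsigma=(\varsigma_p)$ are independent random signs and $c\varsigma=(c_p\varsigma_p)$, then

$$\Lambda u=\mathbb E\,d^2u(\varsigma,c\varsigma)+du(b),\qquad\sum_pc_pu_{\xi_p}v_{\xi_p}=\mathbb E\big[du(\varsigma)\,dv(c\varsigma)\big].\tag{2.12}$$

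So these two operations also have bounds independent of $n$. In particular,

$$|\nabla\sigma|^2+|\mathcal L\sigma|\le Cg,\qquad|\nabla E|^2\le Cg^3\qquad\text{on }\mathcal K.\tag{2.13}$$

### 2.3 Stationary continuation to the boundary

We work on $Q=[-M,M]^n$, with Dirichlet conditions at $x_p=-M$ and Neumann conditions at $x_p=M$ for $p=1,\dots,n$.

**Lemma 3.** *If $M$ is large enough, there is $\widetilde W\in C^\infty(Q)$ that satisfies the boundary conditions, is positive in the interior, and is harmonic near $\partial Q$. It equals $W$ on $\{\sigma\ge3\}$, and $|\Delta\widetilde W|\le Cg\widetilde W$ on the rest of $Q$.*

*Proof.* Fix a smooth even function $\zeta_*$ that equals $1$ on $[-1,1]$, is positive on $(-2,2)$ and zero elsewhere, is nonincreasing on $[0,\infty)$, and is convex near $\pm2$. Then $\zeta_*''\ge-C\zeta_*$. For $M\ge4(L+2)$ put

$$\zeta=\zeta_*(4(r-1))\prod_{p\ge3}\zeta_*(4x_p/M).$$

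By (2.9), $\zeta=1$ near $\mathcal K$.

Let $\phi$ solve $-\Delta\phi=\zeta W$ under the boundary conditions. It is positive in the interior and, by reflection, smooth on $Q$. We will join $g\phi$ to $W$.

*Step 1: lower bound.* The terms of $\Delta(\zeta W)$ that contain a first derivative of $\zeta_*$ are nonnegative. Indeed, the derivative of the $p$-th cutoff has the sign of $-\psi'(x_p)$, and that of the radial cutoff has the sign of $1/r-2\psi_0'$. So for large $M$

$$\Delta(\zeta W)\ge(-E-C-CnM^{-2})\zeta W\ge(-E-n)\zeta W,$$

which is nonnegative outside $\mathcal K$.

Let $\underline W=\zeta W(1-\beta(\sigma-4))$, with the last factor equal to $1$ outside $\mathcal K$. By (2.4) and (2.13), $-\Delta\underline W\le Cg\zeta W$ on $\mathcal K$, and hence on all of $Q$. The maximum principle gives $\underline W\le Cg\phi$. Thus

$$\zeta W\le Cg\phi\qquad\text{outside }\{\sigma>4\}.\tag{2.14}$$

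*Step 2: upper bound.* The mixed heat kernel of $[-M,M]$ is at most the Neumann kernel of $(-\infty,M]$. For arguments in $[-M/2,M/2]$, the latter is at most $1+e^{-M^2/(4s)}$ times the free kernel.

Since $\ell(s)\ge\alpha^2/2$ and $\ell(s)\to\infty$ as $s\to\infty$, we can fix $M$ so that $\log(1+e^{-M^2/(4s)})\le\ell(s)/10$ for all $s>0$.

Let $S_s$ be the heat semigroup of $Q$ with the mixed conditions. On $\{\sigma\ge1\}$ we have $E\ge g/8$. There Lemma 1 and (2.9) give

$$\log\frac{S_s(\zeta W)}W\le\log2-\alpha(E-14\tau)-\Big(\frac{n-2}2-\frac n{10}-\frac n{10}\Big)\ell\le\log2-\frac g{10}\log(1+s).$$

Integrating in $s$ yields $g\phi\le CW$ on $\{\sigma\ge1\}$.

*Step 3: gluing.* On $\{1\le\sigma\le4\}$ the ratio $v=g\phi/W$ satisfies $c\le v\le C$ and $\mathcal Lv=Ev-g$. We bound its gradient by Bernstein's method. Since $\nabla^2\Psi\ge-C\tau\ge-g$ on $\mathcal K$, Bochner's formula and (2.13) give

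$$\tfrac12\mathcal L|\nabla v|^2=|\nabla^2v|^2+\nabla v\cdot\nabla\mathcal Lv+2\nabla^2\Psi(\nabla v,\nabla v)\ge|\nabla^2v|^2-Cg|\nabla v|^2-Cg^2 .$$

Let $\eta=\eta(\sigma)$ be a fixed cutoff supported in $(1,4)$ and equal to $1$ on $[2,3]$. By (2.13) and Young's inequality,

$$\mathcal L(\eta^2|\nabla v|^2)\ge-Cg|\nabla v|^2-Cg^2,\qquad\mathcal L(v^2)\ge2|\nabla v|^2-Cg.$$

For a large constant $C_1$, the function $G=\eta^2|\nabla v|^2+C_1gv^2$ therefore satisfies $\mathcal LG\ge g|\nabla v|^2-Cg^2$. At its maximum on $\{1\le\sigma\le4\}$, either $\eta=0$ or $\mathcal LG\le0$. In both cases $G\le Cg$. Hence $|\nabla v|^2\le Cg$ on $\{2\le\sigma\le3\}$.

Now set

$$\widetilde W=\beta(\sigma-2)\,W+(1-\beta(\sigma-2))\,g\phi,$$

with $\widetilde W=g\phi$ outside $\mathcal K$. On $\{2\le\sigma\le3\}$ the required bound follows from (2.4), (2.13) and the bounds on $v$ and $\nabla v$. Outside $\{\sigma\ge2\}$ it is (2.14). $\square$

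## 3. Loss of observability of n-D wave equation

By (2.4), $W\cos(k(\omega t\pm2\theta))$ solves the wave equation with potential $\kappa(H-k^2)$. This potential is $O(g)$ where $k^2=H+O(g)$. So $k$ has to change from layer to layer, and the difficulty is to keep the potential bounded at the zeros of the solution.

### 3.1 Model transitions

Consider two variables $(\mathsf t,\vartheta)$, and put

$$A(\vartheta)=(2+\cos\vartheta)^{-1/2},\qquad U=A''/A-(2+\cos\vartheta)^2.$$

Then $Y=Ae^{i(2\vartheta+\sin\vartheta)}$ solves $Y''=UY$. Since $|A'/A|\le1/2$, the mean value of $U$ is at most $1/4-9/2$.

Let $-\omega^2$, with $\omega>0$, be the lowest $2\pi$-periodic eigenvalue of $-\partial_\vartheta^2+U$, and let $B>0$ be its analytic eigenfunction. Testing with a constant gives $\omega^2\ge17/4$. Define

$$P_*=\partial_{\mathsf t}^2-\partial_\vartheta^2+\omega^2-4 .$$

We use two families $Z_*(\lambda,\mathsf t,\vartheta)$, each with a model potential $q_*$.

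*Type I* joins two travelling waves. For $\lambda\in[0,1]$,

$$Z_*=(1-\beta(\lambda))\cos(\omega\mathsf t+2\vartheta)+\beta(\lambda)\cos(\omega\mathsf t-2\vartheta),\qquad q_*=0.$$

*Type II* joins the constant $1$ to a travelling wave. For $\lambda\in[-3,0]$, with $h=1-\beta(\lambda+1)$,

$$Z_*=1-\beta(\lambda+3)+\beta(\lambda+3)\big[A^h\cos(\omega\mathsf t+2\vartheta+h\sin\vartheta)+\mu(\lambda)B\big],\qquad q_*=-U-4.$$

Here $\mu$ is smooth and nonincreasing, vanishes near $[-1,\infty)$, and exceeds $\max A/B$ on $(-\infty,-2]$. It is affine and nonconstant near the interval where it takes values in $[\min A/B,\max A/B]$.

Call a point *singular* if $Z_*=\partial_{\mathsf t}Z_*=\partial_\vartheta Z_*=0$ there. Let

$$X_*=(\partial_{\mathsf t}Z_*)\partial_{\mathsf t}-(\partial_\vartheta Z_*)\partial_\vartheta .$$

**Lemma 4.** *For both families the following hold.*

*(i) There are finitely many singular points modulo periods, all with $\lambda$ interior to its interval. Near each of them, $Z_*$ is analytic in all three variables and $P_*Z_*=q_*Z_*$.*

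*(ii) At every other point, $X_*^iZ_*\ne0$ for some $i\ge0$.*

*Proof.* (i) For type I, a singular point requires both sines to vanish and $\lambda=1/2$. Both cosines are annihilated by $P_*$.

For type II, there are no zeros with $\lambda\le-2$ and no singular points with $\lambda\ge-1$. For $-2<\lambda<-1$ we have $Z_*=\operatorname{Re}(e^{i\omega\mathsf t}Y)+\mu B$, and both terms solve $P_*Z=q_*Z$. At a singular point the cosine equals $-1$, $\mu=A/B$, and $(A/B)'=0$.

The analytic function $A/B$ is not constant. Otherwise $A''/A=B''/B=U+\omega^2$, which would give $(2+\cos\vartheta)^2\equiv\omega^2$. So it has finitely many critical points per period.

(ii) Suppose all $X_*^iZ_*$ vanish at a nonsingular point. For fixed $\lambda$ the function $Z_*$ is analytic, so it vanishes on the nonconstant integral curve of $X_*$ through that point. Along this curve $X_*Z_*=(\partial_{\mathsf t}Z_*)^2-(\partial_\vartheta Z_*)^2=0$. Hence the curve contains a segment of a line $\mathsf t=\pm\vartheta+\mathrm{const}$, and $Z_*$ vanishes on the whole line.

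For type I this is impossible, because the two cosines have the distinct positive frequencies $\omega+2$ and $\omega-2$ on the line. For type II the phase is unbounded on the line, since $\omega>2$. So the cosine equals $1$ somewhere, and there $Z_*>0$. $\square$

### 3.2 Invisible solution

**Theorem 1.** *There are absolute constants $C_*$ and $n_0$ with the following property. For every $n\ge n_0$ there exist real time-periodic functions $q,z\in C^\infty(\Omega\times\mathbb R)$ such that:*

*(i) $|q|\le C_*n^{3/4}$;*

*(ii) $z\not\equiv0$ solves (2.1) with $f=q(x,t)z$;*

*(iii) $q=0$ and $z_t=0$ in a neighbourhood of $\partial\Omega$, for all $t$.*

*In particular $y\equiv0$, and this system is not exactly observable in any time.*

*Proof.* *Step 1: approximate solution.* Let $J$ be the least even integer with $J\ge1/\varepsilon$. For $j\ge J$ put

$$k_j=\lceil\sqrt{jg}\,\rceil,\qquad\gamma_j=k_j(\omega t+2(-1)^j\theta).$$

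By (2.9), only $j\le Cn/g\le g$ occur. For these, $k_j^2=jg+O(g)$.

On $\{\sigma\ge J-3\}$ define $Z^0=Z_*(\lambda,\mathsf t,\vartheta)$, with $\lambda=\sigma-j$, as follows.

- On the layer $j\le\sigma\le j+1$, $j\ge J$, use type I with $\omega\mathsf t+2\vartheta=\gamma_j$ and $\omega\mathsf t-2\vartheta=\gamma_{j+1}$.
- On the layer $J-3\le\sigma\le J$, use type II with $j=J$ and $(\mathsf t,\vartheta)=k_J(t,\theta)$.

The pieces agree near their common boundaries. So $Z^0$ is smooth, has period $2\pi$ in $\theta$ and $2\pi/\omega$ in $t$, and equals $1$ near $\sigma=J-3$.

Let

$$P=H^{-1}(\partial_t^2-\mathcal L+E)=H^{-1}(\partial_t^2-r^{-2}\partial_\theta^2)+\kappa-\frac NH\Lambda .$$

Fix $\bar x$ in a layer and use the coordinates $(\xi,\mathsf t,\vartheta)$. The map $(t,(-1)^j\theta)\mapsto(\mathsf t,\vartheta)$ has matrix $k_j(\mathrm{Id}+O(1/j))$. On the polydisc of Lemma 2, for $i=j,j+1$,

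$$k_i^2/H=1+O(1/j),\qquad N/H=O(1/j),\qquad r=1+O(\varepsilon),\qquad|\lambda-\lambda(\bar x)|\le\varepsilon.$$

Since $1/j\le\varepsilon$, we get

$$P-P_*=e_1\partial_{\mathsf t}^2+e_2\partial_{\mathsf t}\partial_\vartheta+e_3\partial_\vartheta^2+e_4+e_5\Lambda,\qquad|e_i|\le C\varepsilon,\tag{3.1}$$

where the $e_i$ are holomorphic and depend only on $\xi$.

Write $|u|_l$ for the sum of the norms of the differentials of $u$ of orders $0,\dots,l$ at the point $(0,\mathsf t,\vartheta)$. All estimates below are uniform in $\bar x$, $j$ and $n$, by (2.12).

In a layer of type I,

$$PZ^0=\kappa(1-\beta)\Big(1-\frac{k_j^2}H\Big)\cos\gamma_j+\kappa\beta\Big(1-\frac{k_{j+1}^2}H\Big)\cos\gamma_{j+1}-\frac NH\Lambda Z^0,\tag{3.2}$$

so $|PZ^0|_l\le C_l/j$. In the layer of type II, $|PZ^0|_l\le C_l$.

*Step 2: exact solution near singular points.* Let $(\lambda_*,\mathsf t_*,\vartheta_*)$ be singular, and let $\mathcal N(d)$ be its $d$-neighbourhood in the maximum norm. We apply Lemma 4(i), (3.1) and (3.2). There is an absolute $d_0>0$ such that, for small $\varepsilon$ and $|\lambda(\bar x)-\lambda_*|<d_0$, the residual $(P-q_*)Z^0$ is holomorphic on

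$$\max|\xi_p|<3/4,\qquad|\mathsf t-\mathsf t_*|<d_0,\qquad|\vartheta-\vartheta_*|<d_0.$$

It is bounded there by $C/j$ for type I and by $C\varepsilon$ for type II.

We solve

$$(P-q_*)v=-(P-q_*)Z^0,\qquad v=v_{\mathsf t}=0\ \text{ at }\mathsf t=\mathsf t_*,$$

by the Cauchy–Kovalevskaya method, in Ovsyannikov's form. After division by $1+e_1$ the equation reads

$$v_{\mathsf{tt}}=A_2v+A_1v_{\mathsf t}+G.$$

Here $A_i$ is an operator of order $i$ in $(\xi,\vartheta)$, independent of $\mathsf t$. By (2.12) and the Cauchy estimates, $A_i$ multiplies the supremum norm by at most $C\delta^{-i}$ when the radii in $\xi$ and $\vartheta$ are reduced by $\delta$.

Let $\mathcal I$ denote integration from $\mathsf t_*$. The solution is

$$v=\sum\mathcal I^{\,k+2}A_{i_1}\cdots A_{i_l}G,\qquad k=i_1+\dots+i_l,$$

summed over all finite words in $\{1,2\}$, including the empty one. At most $2^k$ words have weight $k$. Taking $\delta=c/k$, we bound each of their terms by

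$$(Ck)^k\,\frac{|\mathsf t-\mathsf t_*|^{k+2}}{(k+2)!}\,\sup|G|.$$

So there is an absolute $d>0$ such that the series converges, with $|v|\le C\sup|G|$, for $\max|\xi_p|<1/2$ and $|\mathsf t-\mathsf t_*|,|\vartheta-\vartheta_*|<2d$. Decrease $d$ so that $2d<d_0$ and the sets $\mathcal N(2d)$ are disjoint and interior to their layers.

The equation determines the Taylor coefficients of $v$ in $\mathsf t-\mathsf t_*$. Hence the solutions obtained from different $\bar x$ agree, and they are real at real points.

Take a fixed cutoff $\eta(\lambda,\mathsf t,\vartheta)$, translated to each singular point, supported in $\mathcal N(d)$ and equal to $1$ on $\mathcal N(d/2)$. Summing over the singular points, set

$$Z=Z^0+\sum\eta v,\qquad q_0=\sum\eta q_*,\qquad F=(P-q_0)Z.$$

These functions keep the periods of $Z^0$, since the construction commutes with the corresponding translations. The function $F$ vanishes on every $\mathcal N(d/2)$. Moreover,

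$$|Z-Z_*(\lambda(\bar x),\cdot,\cdot)|_l\le C_l\varepsilon,\qquad|F|_l\le\begin{cases}C_l/j&\text{for type I},\\ C_l&\text{for type II}.\end{cases}\tag{3.3}$$

*Step 3: correction at the remaining zeros.* By Lemma 4(ii) and compactness, there are absolute constants $m$ and $c_0>0$ such that $\sum_{i=0}^m(X_*^iZ_*)^2\ge2c_0$ outside the sets $\mathcal N(d/4)$. Define

$$Xu=H^{-1}(Z_tu_t-\nabla Z\cdot\nabla u),\qquad Z_i=X^iZ,\qquad\Sigma=\sum_{i=0}^mZ_i^2 .$$

By (2.12), (3.1) and (3.3), $Z_i=X_*^iZ_*+O(\varepsilon)$ for $i\le m$. We now fix $\varepsilon$ so small that $\Sigma\ge c_0$ outside the sets $\mathcal N(d/4)$.

Put $F_i=FZ_i/\Sigma$, extended by zero on the sets $\mathcal N(d/2)$. These functions are smooth, and $F=\sum_{i=0}^mF_iZ_i$. Let

$$u=-\frac12\sum_{i=1}^m\sum_{l=0}^{i-1}\big((-X)^lF_i\big)Z_{i-1-l}.$$

When $X$ is applied, the inner sum telescopes to $F_iZ_i-((-X)^iF_i)Z$. Therefore

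$$F+2Xu=q_1Z,\qquad q_1=\sum_{i=0}^m(-X)^iF_i.\tag{3.4}$$

The product rule gives $P(e^uZ)=e^u(PZ+2Xu)+Z(P-\kappa)e^u$. Together with (2.4) and (3.4), this yields

$$\Box(We^uZ)=q\,We^uZ,\qquad q=H\big[q_0+q_1+e^{-u}(P-\kappa)e^u\big].$$

The potential $q$ is smooth and real.

In a layer of type I we have $q_0=0$, and (3.3) gives $|q_1|+|u|_2\le C/j$. Since $H\le(j+1)g$, it follows that $|q|\le Cg$. In the layer of type II the bracket is bounded, so $|q|\le CJg$.

*Step 4: assembly.* Near $\sigma=J-3$ we have $Z=1$, so $X=0$ and $u=0$. Extend $e^uZ$ by $1$ to the rest of $Q$, and put

$$z=\widetilde We^uZ.$$

On $\{\sigma\ge J-3\}$ the potential is that of Step 3. On $\{3\le\sigma\le J-3\}$ it equals $E$, and $|E|\le CJg$ there. On the rest of $Q$ it equals $-\Delta\widetilde W/\widetilde W$, which by Lemma 3 is bounded by $Cg$ and vanishes near $\partial Q$.

Near $\partial Q$ the solution is the nonzero stationary function $\widetilde W$, which satisfies the boundary conditions. Mapping $Q$ onto $\Omega$, and rescaling time by the same factor, multiplies $q$ by $4M^2$. Since $\varepsilon$ is now an absolute constant, $Jg=O(n^{3/4})$. $\square$

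**Remark 2.** For $m=1$, Step 3 is the gauge transformation of [8, Lemma 3.4]. The formula for general $m$ is an instance of Gromov's algebraic solution of underdetermined linear equations [7]. It is needed because the nodal sets of our transitions have characteristic points.

## 4. Exact observability below the threshold

This section is independent of the construction, and its constants may depend on $n$ and $g_1$. The proof uses standard tools: a multiplier, a Carleman identity and compactness. The time average of the solution is estimated separately.

**Lemma 5.** *Let $w\in H^2(\mathbb R)$ be odd and supported in $[-1,1]$. Then for every real $m$*

$$\big\|w''+\tfrac{\pi^2}4mw\big\|_{L^2}\ge\tfrac{3\pi^2}4\|w\|_{L^2}.$$

*Proof.* For $l\ge1$, expand $w$ on $[0,l]$ in the functions $\sin(i\pi x/(2l))$, with $i$ running over the positive integers of one parity. No boundary terms arise, so the inequality holds whenever

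$$i^2/l^2+3\le m\le(i+2)^2/l^2-3\qquad\text{for some }i\ge1.$$

The choice $l=1$ covers $[4,6]$ and $[7,\infty)$. The choice $l^2=4/3$, $i=2$ covers $[6,9]$. For $m\le4$ the left side of the inequality is nonincreasing in $m$, because $\|w'\|^2\ge\pi^2\|w\|^2$. $\square$

**Theorem 2.** *The number $g_1$ is admissible in each of the following cases:*

*(i) $n\ge2$ and $g_1\le n^{3/4}/3$;*

*(ii) $n\le3$ and $g_1<\pi^2n/4$.*

*Proof.* The difference of two solutions satisfies $\Box e=qe$ with $|q|\le g_1$. Its energy $\mathcal E=\frac12\int_\Omega(|\nabla e|^2+e_t^2)$ obeys $|\mathcal E'|\le g_1\|e\|\|e_t\|\le C\mathcal E$.

*Step 1: multiplier estimate.* With $\mathcal Me=2x\cdot\nabla e+(n-1)e$, as in [6, 9], regular solutions of the boundary value problem satisfy

$$\frac d{dt}\int_\Omega e_t\,\mathcal Me=-2\mathcal E+\int_{\Gamma_N}(e_t^2-|\nabla e|^2)+\int_\Omega\Box e\,\mathcal Me .$$

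Drop the nonpositive boundary term and integrate over an interval $I$ of length $T_0$. The resulting inequality extends to finite-energy solutions by mollification in time.

Put $\mathcal E_I=\max_I\mathcal E$. Both the oscillation of $\mathcal E$ on $I$ and the last term are bounded by $C_{T_0}(\mathcal E_I\int_I\|e\|^2)^{1/2}$. The endpoint terms are bounded by $C\mathcal E_I$, with $C$ independent of $T_0$. For a large fixed $T_0$ we conclude that

$$\mathcal E_I\le C\int_I\Big(\int_{\Gamma_N}e_t^2+\|e\|^2\Big)dt.\tag{4.1}$$

*Step 2: uniqueness on the whole line.* Suppose $e$ is a solution for all $t\in\mathbb R$, with $e_t=0$ on $\Gamma_N$. We show that $e=0$.

Extend $e$ and $F=qe$ oddly in each variable to $[-1,1]^n$. Let $\rho$ be the probability density proportional to $\exp(-2\delta t^2)$, where $0<\delta\le1$. Let $\Phi=\gamma(x_1+2)^2/2$, with $\gamma=\sqrt n/4$ in case (i) and $\gamma=0$ in case (ii). Put

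$$\|e\|_*^2=\iint\rho\,\exp(2\Phi)\,e^2\,dx\,dt.$$

The constants below do not depend on $\delta$.

For each $t$, apply (4.1) on the interval that starts at $t$ and is directed towards the origin. On this interval $\rho\ge c\rho(t)$, so $\int\rho\,\mathcal E\le C\|e\|_*^2$. Integration by parts gives $4\delta\int t^2\rho\,\mathcal E=\int\rho(\mathcal E+t\mathcal E')$. With $|\mathcal E'|\le C\mathcal E$ and Young's inequality, this yields

$$\int(1+\delta^2t^2)\rho\,\mathcal E\,dt\le C\|e\|_*^2.\tag{4.2}$$

Let a bar denote the time average with weight $\rho$. Put $u=e-\bar e$ and $R=\int\rho''e\,dt$. Then $\|R\|_*\le C\delta\|e\|_*$, and

$$-\Delta\bar e=\bar F-R,\qquad\Box u=F-\bar F+R.$$

Set $\mu=n^{3/4}/\sqrt8$ in case (i) and $\mu=\pi^2n/4$ in case (ii). In both cases $\mu>g_1$.

Multiply the first equation by $\exp(2\Phi)\bar e$ and integrate. With $w=\exp(\Phi)\bar e$, the left side becomes $\int(|\nabla w|^2-\Phi'^2w^2)$. In case (i), Wirtinger's inequality in $x_2,\dots,x_n$ bounds this below by $(\pi^2(n-1)/4-9n/16)\|w\|^2\ge\mu\|w\|^2$. In case (ii) Wirtinger's inequality applies in all variables. Hence

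$$\mu\|\bar e\|_*\le\|\bar F-R\|_*.\tag{4.3}$$

The function $u$ has zero trace and zero normal derivative on the boundary of $[-1,1]^n$. So its equation survives extension of both sides by zero. For $v=\sqrt\rho\,\exp(\Phi)u$ we have $-\sqrt\rho\,\exp(\Phi)\Box u=(S+A)v$, where

$$S=\Delta+\Phi'^2-\partial_t^2-4\delta^2t^2,\qquad A=-2\Phi'\partial_{x_1}-\gamma-4\delta t\,\partial_t-2\delta .$$

To justify the next computations, mollify $u$ in $(x_2,\dots,x_n,t)$ and pass to the limit at the end. The equation supplies $H^2$ regularity in $x_1$. Integration by parts gives

$$2\langle Sv,Av\rangle=4\gamma\iint(v_{x_1}^2+\Phi'^2v^2)-8\delta\iint(v_t^2+4\delta^2t^2v^2).$$

By (4.2), the last term is $O(\delta)\|e\|_*^2$.

In case (i), use $\|(S+A)v\|^2\ge4\langle Sv,Av\rangle$, together with $\Phi'\ge\gamma$ on the support of $v$ and $8\gamma^3=\mu^2$.

In case (ii), use $\|(S+A)v\|^2\ge\|Sv\|^2+2\langle Sv,Av\rangle$. The operator $S-\partial_{x_1}^2$ acts only in the other variables. It is real and symmetric, so it has a self-adjoint extension. The spectral theorem and Lemma 5 give $\|Sv\|\ge\frac{3\pi^2}4\|v\|\ge\mu\|v\|$.

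In both cases,

$$\mu^2\|u\|_*^2\le\|F-\bar F+R\|_*^2+C\delta\|e\|_*^2.\tag{4.4}$$

The splitting into average and remainder is orthogonal for $\|\cdot\|_*$. Adding (4.4) to the square of (4.3), we obtain

$$\mu^2\|e\|_*^2\le\|F\|_*^2+C\delta\|e\|_*^2\le(g_1^2+C\delta)\|e\|_*^2 .$$

For small $\delta$ this forces $e=0$.

*Step 3: finite time.* Suppose that $g_1$ is not admissible. Energies at different times of a bounded interval are comparable. So there are solutions $e_i$ on $[-i,i]$, with potentials $|q_i|\le g_1$, such that

$$\mathcal E_i(0)=1,\qquad\int_{-i}^i\int_{\Gamma_N}(\partial_te_i)^2\to0.$$

Along a subsequence, on bounded time intervals, $q_i\to q$ weakly-$*$ in $L^\infty$, and $e_i\to e$ weakly in $H^1$ and strongly in $L^2$. The limit satisfies the hypotheses of Step 2, so $e=0$. Then (4.1) gives $\mathcal E_i(0)\to0$, a contradiction. $\square$

**Corollary 1.** *For $n\le3$, $g^*(n)=\pi^2n/4$. There is an absolute constant $C$ such that for all $n\ge1$*

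$$\tfrac13\,n^{3/4}\le g^*(n)\le C\,n^{3/4}.$$

*Proof.* Theorem 2 gives the lower bounds. The upper bounds follow from Theorem 1 for $n\ge n_0$, and from (2.3) for $n<n_0$. $\square$

**Example 1.** For $n=2$, the largest value certified in [6, Table 1] is $g_1=0.3$, and by Remark 1 no tuning of those LMIs reaches $\pi/2\approx1.57$. The true threshold is $\pi^2/2\approx4.93$. For $n=3$ it is $3\pi^2/4\approx7.40$.

**Remark 3.** Unlike the LMIs of [6], Theorem 2 gives no explicit observation time, and it does not assert that the forward and backward observers converge. The constants $C_*$ and $n_0$ of Theorem 1 involve a compactness argument and have not been computed.

## 5. Conclusions

For nonlinearities that may depend on space and time, the threshold Lipschitz constant for observability of (2.1) has order $n^{3/4}$. No observer or Lyapunov function can extend the results of [6] beyond this order, because two different solutions may then have the same output for all time. The stationary obstruction $\pi^2n/4$ gives the exact threshold for $n\le3$, but not for large $n$. The first dimension in which an oscillating solution beats it remains to be found.
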